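# Approximation Algorithms for Node Upgrading in Metric Networks under a Hard Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the node based upgrading model, an edge has delay $d$, $d_m$ or $d_l$ when none, one or both of its endpoints are upgraded. If the upgrading budget may not be exceeded, the best attainable weight of a minimum spanning tree cannot be approximated in general unless P = NP. We ask whether the triangle inequality helps, and show that it does.

On complete graphs in which $d_m$ and $d_l$ are metrics, we give constant factor approximations that respect the budget, for spanning trees and for Steiner forests, with arbitrary upgrading costs. For spanning trees with unit costs the ratio is $5+\varepsilon$. It improves to $3+\varepsilon$ in the metric Paik–Sahni model, for every speed-up factor $\delta$. The main tool is a set of node penalties, computed before any upgrade is chosen, that estimates the value of all upgrading sets at once.

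Unless P = NP, neither triangle inequality can be dropped, and the bottleneck objective gains nothing from them: in the Paik–Sahni model its approximation threshold is exactly $1/\delta$, with or without a metric.

**Keywords:** Network improvement, NP-hardness, Approximation Algorithms, $k$-median

## 1. Introduction and Motivation

Krumke, Marathe, Noltemeier, Ravi and Ravi [16] study how to spend a budget on the nodes of a network so that a subgraph, such as a spanning tree, becomes as good as possible. The known algorithms for spanning trees [15, 16, 17] may spend a logarithmic multiple of the budget. In general graphs this is unavoidable, because the problems contain set cover.

Consider, however, a carrier that can afford new equipment in exactly ten cities. It can lease a link between any two cities, and the delay of a link is proportional to its length. Each upgraded endpoint multiplies that delay by a fixed factor. A plan for thirty cities is of no use to this carrier. On the other hand, its delays satisfy the triangle inequality, which the general hardness results do not take into account. This suggests the following question.

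> In a metric network, can one come within a constant factor of the best upgrade without exceeding the budget?

The answer is yes for the total weight and the diameter, and no for the bottleneck delay. The total weight is the interesting case. A node may reach an upgraded node through a long path of ordinary edges, and the upgraded nodes also have to be joined to one another. We show that, up to constant factors, these interactions can be replaced by one fixed penalty per node.

Sections 2 and 3 define the model and the problems. Section 4 lists the results, and Section 5 compares them with earlier work. Section 6 treats spanning trees with unit costs, Section 7 Steiner forests, and Section 8 arbitrary costs. Section 9 deals with the diameter and the bottleneck delay, and Section 10 gives lower bounds for the total weight.

## 2. Preliminaries and Upgrading Models

We work with the complete graph on a set $V$ of $n\ge2$ nodes. Each edge has three rational delays $0\le d_l\le d_m\le d$, and each node has an upgrading cost $c(v)\ge0$. Upgraded nodes are called *hubs*. If $S$ is the set of hubs, the weight $w_S(e)$ of an edge is $d(e)$, $d_m(e)$ or $d_l(e)$ according to whether $e$ has zero, one or two endpoints in $S$. The weight of a subgraph is the sum of its edge weights. We write $d_m(p,S)=\min_{s\in S}d_m(p,s)$, with $d_m(p,p)=0$.

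The network is *metric* if $d_m$ and $d_l$ satisfy the triangle inequality. Nothing is required of $d$ beyond $d\ge d_m$.

A number $\delta\in(0,1]$ is a *speed-up factor* if $d_m\le\delta d$ and $d_l\le\delta d_m$. The value $\delta=1$ always qualifies. The *Paik–Sahni model* [21] is the case $d_m=\delta d$ and $d_l=\delta^2d$ with $\delta<1$.

Doubling a tree and shortcutting an Euler tour gives the following standard fact.

**Observation 1.** *In a metric network, if a connected subgraph $H$ contains a set of hubs, then these hubs can be joined by hub-to-hub edges of total weight at most $2d_l(H)$.*

## 3. Problem Formulations and Notion of Approximation

We use the notation of [16], which lists the objective, the budgeted measure and the class of subgraphs.

**Definition 1.** Given a budget $B$, the problem (Total-Weight, Node-Upgrade, Spanning Tree) is to find a set $S$ with $c(S)\le B$ and a spanning tree of minimum $w_S$-weight. In (Total-Weight, Node-Upgrade, Steiner Forest), the tree is replaced by a forest that connects each of a given nonempty set of *demand pairs*. The Diameter and Bottleneck problems minimize instead the heaviest path and the heaviest edge of a spanning tree.

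An algorithm has *ratio* $\alpha$ if it runs in polynomial time, obeys the budget, and finds a solution of value at most $\alpha\cdot\mathrm{OPT}$. This is performance $(\alpha,1)$ in the sense of [16].

A node with $c(v)\le B$ is a *candidate*. We assume that a candidate exists, since otherwise there is nothing to choose. Upgrading never increases a weight, so some optimal upgrading set is nonempty. An instance has *unit costs* if every candidate costs 1.

For the two total weight problems, $W(S)$ denotes the least $w_S$-weight of a feasible tree or forest. We put $\Lambda=W(V)$, so that $\Lambda\le W(S)$ for all $S$.

**Definition 2.** In Penalty Median we are given a list of *clients*, each located at a node. Client $p$ has a penalty $\pi(p)\in[0,\infty]$. The goal is to find a nonempty set $S$ with $c(S)\le B$ that minimizes
$$P(S)=\sum_p\min\{\pi(p),\,d_m(p,S)\}.$$

## 4. Summary of Results

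*Table 1. Results for metric networks under a hard budget. The hardness results assume P ≠ NP.*

| Problem | Hardness Result | Ratio |
|---|---|---|
| Total weight, spanning tree, unit costs, Paik–Sahni model | no ratio below $1+2/e$ for $\delta\le1/3$ | $3+\varepsilon$ for every $\delta$ |
| Total weight, spanning tree | no ratio below $1+2/e$ | $5+\varepsilon$ (unit costs), $122$ (arbitrary costs) |
| Total weight, Steiner forest | no ratio below $1+2/e$ | $28+\varepsilon$ (unit costs), $724$ (arbitrary costs) |
| Diameter, spanning tree | | $8$ |
| Bottleneck, spanning tree, Paik–Sahni model | no ratio below $1/\delta$ | $1/\delta$ |

Three further results complement the table.

1. For every metric Steiner forest instance one can compute penalties such that
$$W(S)\le 6P(S)+2\Lambda\le14\,W(S)\qquad\text{for all nonempty }S$$
(Theorem 2). One upgrading set can therefore be chosen for many demand scenarios with the same ratios (Corollary 1).
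2. If only one of $d_m$ and $d_l$ is a metric, the total weight admits no ratio $f(n)$, for any polynomial time computable $f$, unless P = NP (Theorem 6).
3. Without the triangle inequality, the total weight in the Paik–Sahni model admits no ratio below $1+(1/\delta-1)/e$ unless P = NP (Theorem 6). The ratio $3+\varepsilon$ thus removes a dependence on $\delta$ that is necessary in general.

We do not close the gap between $1+2/e$ and $3$, and the constants for arbitrary costs are not optimized.

## 5. Comparison with Related Work

Paik and Sahni [21] introduced their model and gave hardness results and algorithms for special graphs. Krumke et al. [16, 17] approximate the cost of reaching a prescribed bottleneck delay within a logarithmic factor. The closest earlier result is [15], which does the same for a prescribed spanning tree weight when the differences between delays are polynomially bounded. These algorithms apply to all graphs, but they give no guarantee within the budget. We know of no earlier constant ratio for the total weight problems of Definition 1 in metric networks.

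Gørtz and Nagarajan [8] obtain a $(3+\varepsilon)$-approximation for *$k$-median forest*. Its objective is the sum of the $k$-median cost and the weight of a minimum spanning tree with the centers contracted. In our problem a node may choose between the two kinds of connection, and the centers must themselves be connected.

We use several known techniques.

- The penalties of Section 6 are Bird's cost shares for spanning trees [3].
- The swaps are those of Arya et al. [2], in the form given by Gupta and Tangwongsan [10]. Hajiaghayi, Khandekar and Kortsarz [11] showed that local search has ratio $3+\varepsilon$ for $k$-median with penalties. We need a finer inequality that also pays for connecting the hubs.
- Section 7 uses the primal-dual algorithm of [1, 7]. Charging a component to its longest-lived terminal is an idea from [14], and Lemma 6 is related to the strict cost shares of [9].
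- Section 8 adapts rounding methods for $k$-median and knapsack median [4, 5, 18, 22] to penalties.

The lower bounds of Theorem 6(i) and (ii) follow the usual reduction from maximum coverage to $k$-median [13]. For $k$-median without penalties, a recent preprint [20] gives a matching ratio of $1+2/e+\varepsilon$. We do not use that result.

## 6. Approximation Algorithm for Spanning Trees with Unit Costs

Fix $0<\varepsilon\le1$, and put
$$\eta=\varepsilon/100,\qquad q=\lceil1/\eta\rceil,\qquad \theta=\frac{1+\eta}{1-\eta}\le1+\frac{\varepsilon}{40}.$$
Let $k$ be the largest number of candidates that the budget allows.

```
ALGORITHM METRIC NODE-UPGRADING
1. Compute a minimum spanning tree T0 under d, and root it at any node r.
2. Make every node a client. Set π(r) = ∞. For p ≠ r, let π(p) be the
   d-weight of the edge from p to its parent in T0.
3. S ← any set of k candidates.
4. while some set S' of k candidates has |S' \ S| ≤ q
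         and P(S') < (1 − η/k) P(S)
      S ← S'
5. return S and a minimum spanning tree under w_S.
```

**Theorem 1.** *On metric networks with unit costs,* Algorithm Metric Node-Upgrading *has ratio $5+\varepsilon$ for* (Total-Weight, Node-Upgrade, Spanning Tree). *The ratio is $3+\varepsilon$ if $1/2$ is a speed-up factor, and also in the Paik–Sahni model for every $\delta$.*

### 6.1. Some Basic Lemmas

The first two lemmas do not depend on the upgrading costs.

**Lemma 1.** *If $S\neq\emptyset$ and $H$ is a tree containing $S$, then $W(S)\le P(S)+2d_l(H)$.*

*Proof.* Each node $p\notin S$ selects one edge. If $d_m(p,S)\le\pi(p)$, it selects the edge to its nearest hub. Otherwise it selects the edge to its parent in $T_0$. The selected edges have weight at most $P(S)$. Since $\pi(r)=\infty$, following them from any node leads to a hub. Join the hubs by Observation 1. □

**Lemma 2.** *Let $T_X$ be a tree with node set $X$, and let $p_X$ be a node of $X$ of least depth in $T_0$. Then $\sum_{p\in X\setminus\{p_X\}}\pi(p)\le d(T_X)$.*

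*Proof.* Delete from $T_0$ the parent edges of the nodes in $X\setminus\{p_X\}$, and add $T_X$. Every node can still climb to $r$ or to a node of $X$. Every node of $X$ reaches $p_X$ in $T_X$. The node $p_X$ can climb to $r$, because it has no proper ancestor in $X$. The new graph is therefore connected, and the claim follows from the minimality of $T_0$. □

The next lemma applies to Steps 3 and 4 on any instance of Penalty Median with unit costs.

**Lemma 3.** *Let $S$ be the set at the end of Step 4, and let $S^*$ be any set of $k$ candidates. Let $C$ be a set of clients that includes those of infinite penalty. Then*
$$P(S)\le\theta\Big(\sum_{p\notin C}\pi(p)+\sum_{p\in C}\phi(p)\Big),\qquad\text{where }\ \phi(p)=2d_m(p,S^*)+d_m(p,S\cup S^*).$$

*Proof.* Map each $o\in S^*$ to a nearest node $\nu(o)\in S$. We use the test swaps of [2, 10]. Group each $s\in S$ that has $t\ge1$ preimages with $t-1$ nodes of $S$ that have none.

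If $t\le q$, swap the whole group for the $t$ preimages, with multiplier 1. If $t>q$, swap each of the $t-1$ nodes without preimages for each of the $t$ preimages, with multiplier $1/(t-1)$.

Write a swap as $(A,A^*)$, where $A\subseteq S$ leaves and $A^*\subseteq S^*$ enters. The swaps have three properties:

- Each node of $S^*$ enters with total multiplier 1.
- Each node of $S$ leaves with total multiplier at most $1+\eta$.
- If $o\notin A^*$, then $\nu(o)\notin A$.

If $(S\setminus A)\cup A^*$ has fewer than $k$ nodes, we can pad it with nodes of $A$, which does not increase $P$. So by the stopping rule, every swap changes $P$ by at least $-\eta P(S)/k$. The multipliers sum to at most $k$.

For a client $p$, let $P_p$ be its term in $P(S)$, and let $s(p)$ and $o(p)$ be nearest nodes of $S$ and $S^*$. Put $O_p=d_m(p,S^*)$. Square brackets denote indicators.

For $p\notin C$, a swap increases $P_p$ by at most $(\pi(p)-P_p)\,[s(p)\in A]$. For $p\in C$, we claim that the increase is at most
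$$-(P_p-O_p)^+\,[o(p)\in A^*]+2O_p\,[s(p)\in A].$$
If $o(p)\in A^*$, the new term is at most $O_p$. If $s(p)\notin A$, it is at most $P_p$. These two facts settle every case except $o(p)\notin A^*$ and $s(p)\in A$. In that case $\nu(o(p))$ remains a hub, and
$$d_m(p,\nu(o(p)))\le O_p+d_m(o(p),s(p))\le2O_p+d_m(p,S).$$
The new term is then at most $P_p+2O_p$, which proves the claim.

Summing over the swaps with their multipliers gives
$$-\eta P(S)\le-\sum_{p\in C}(P_p-O_p)^++(1+\eta)\Big(\sum_{p\in C}2O_p+\sum_{p\notin C}(\pi(p)-P_p)\Big).$$
Add $P(S)$ to both sides. The lemma follows because $P_p-(P_p-O_p)^+=\min\{P_p,O_p\}\le d_m(p,S\cup S^*)$. □

### 6.2. Performance Guarantee

Let $(S^*,T^*)$ be an optimal solution with $|S^*|=k$. Let $N$, $M$ and $L$ be the total $w_{S^*}$-weights of the edges of $T^*$ with zero, one and two endpoints in $S^*$. Thus $\mathrm{OPT}=N+M+L$.

Call the components of $T^*-S^*$ *pieces*. A piece has a node set $X$, a tree $T_X$, and a node $p_X$ as in Lemma 2. Let $Y_X$ be the tree consisting of $T_X$ and the edges of $T^*$ between $X$ and $S^*$. There is at least one such edge.

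Let $C$ consist of $S^*$ and all the nodes $p_X$. Then $r\in C$. For any speed-up factor $\delta$, Lemma 2 and the definitions give
$$\sum_{p\notin C}\pi(p)\le N,\qquad\qquad\sum_Xd_m(Y_X)\le\delta N+M.\tag{1}$$

Let $S$ be the output of the algorithm, and let $R$ be the smallest subtree of $T^*$ that contains $S\cup S^*$. We will connect the hubs along $R$. The next lemma shows that a piece cannot be charged in full both for this and for the local search.

**Lemma 4.** *Let $\mu=\max\{3,\,2+2\delta\}$ and $R_X=R\cap Y_X$. Every piece satisfies*
$$\phi(p_X)+2d_l(R_X)\le\mu\,d_m(Y_X).$$

*Proof.* If $R_X$ has no edges, the claim follows from $\phi(p_X)\le3d_m(p_X,S^*)\le3d_m(Y_X)$.

Otherwise $R_X$ is a tree with at least one edge, and it contains a node of $S^*$. All its leaves are in $S\cup S^*$. Indeed, a leaf outside $X$ is in $S^*$, and a leaf inside $X$ is also a leaf of $R$.

Let $Q_0$ be the path in $Y_X$ from $p_X$ to the first node $z$ of $R_X$. Let $Q_1$ be a path in $R_X$ from $z$ to $S^*$. There is a path $Q_2$ in $R_X$ from $z$ to $S\cup S^*$ that shares no edge with $Q_1$. If $z\in S\cup S^*$, take the trivial path. If not, $z$ is not a leaf, so we can leave it by an edge outside $Q_1$ and continue to a leaf. Hence
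$$\phi(p_X)\le3d_m(Q_0)+2d_m(Q_1)+d_m(Q_2)\le3d_m(Q_0)+2d_m(R_X).$$
Finally, $d_l(R_X)\le\delta d_m(R_X)$, and $Q_0$ and $R_X$ are edge-disjoint parts of $Y_X$. □

*Proof of Theorem 1.* We have $d_l(R)\le L+\sum_Xd_l(R_X)$, and $\phi$ vanishes on $S^*$. Lemmas 1, 3 and 4, together with (1), give
$$W(S)\le P(S)+2d_l(R)\le\theta\big((1+\mu\delta)N+\mu M+2L\big).$$
With $\delta=1$ this reads
$$W(S)\le\theta\,(5N+4M+2L),\tag{2}$$
which proves the ratio $5+\varepsilon$. For $\delta\le1/2$ we have $\mu=3$ and $1+\mu\delta\le5/2$, so $W(S)\le3\theta\cdot\mathrm{OPT}$.

In the Paik–Sahni model with $\delta>1/2$, we also have
$$W(S)\le d(T^*)=N+M/\delta+L/\delta^2\le N+2M+4L.$$
Averaging this inequality with (2) gives $W(S)\le3\theta\cdot\mathrm{OPT}$ again.

Each iteration of Step 4 takes time $n^{O(q)}$ and multiplies $P(S)$ by less than $1-\eta/k$. All values of $P$ have polynomial encoding length, so the number of iterations is polynomial. □

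## 7. Upgrading for Steiner Forests

The endpoints of the demand pairs are the *terminals*, and they will be the clients.

**Theorem 2.** *Given a metric instance of* (Total-Weight, Node-Upgrade, Steiner Forest), *one can compute in polynomial time penalties such that every nonempty $S\subseteq V$ satisfies*
$$P(S)\le2W(S)\qquad\text{and}\qquad W(S)\le6P(S)+2\Lambda.$$
*Given $S$, a feasible forest of $w_S$-weight at most $6P(S)+4\Lambda$ can be found in polynomial time.*

### 7.1. Defining the Penalties

Run the growth phase of the primal-dual algorithm [1, 7] with the weights $d$. It maintains a forest $F$ on $V$, initially without edges. A component $Z$ of $F$ is *active* if it separates a demand pair. The dual variable $y_Z$ of each active component grows at unit rate.

Write $\partial Z$ for the set of edges leaving $Z$. An edge $e$ between two components is added to $F$ when $\sum_{Z:\,e\in\partial Z}y_Z=d(e)$, one edge at a time. The process ends when no component is active. At that point
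$$\sum_{Z:\,e\in\partial Z}y_Z\le d(e)\quad\text{for every edge }e,\text{ with equality for }e\in F.\tag{3}$$

Let $\tau(p)$ be the time at which terminal $p$ first shares a component with all its partners. Fix an order of the terminals in which $\tau$ is nonincreasing. The *leader* of an active component is its first terminal in this order.

Apart from the finitely many times at which edges are added, a leader always has a partner outside its component. We define $\pi(p)$ as the total time during which $p$ is a leader.

### 7.2. Correctness and Performance Guarantee

**Lemma 5.** *For every nonempty $S$ there is a set $C$ of terminals with*
$$\sum_{p\notin C}\pi(p)\le W(S)\qquad\text{and}\qquad\sum_{p\in C}d_m(p,S)\le W(S).$$

*Proof.* Let $T$ be a feasible forest on $V$ of weight $W(S)$. Define its pieces $X$ and their trees $T_X$ as in Section 6.2, counting isolated nodes as pieces. Put into $C$ all terminals in $S$. Also put into $C$ the first terminal of each piece that contains a terminal and has an edge of $T$ to $S$.

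Such a first terminal reaches $S$ through $T_X$ and one edge leaving $X$. These paths are edge-disjoint for different pieces, and their $d_m$-weight is at most their $w_S$-weight. This proves the second inequality.

Suppose that $p\in X\setminus C$ leads a component $Z$. If $Z$ contained $X$, then $p$ would be the first terminal of $X$ and would have a partner outside $X$. Then $T$ would have an edge from $X$ to $S$, and $p$ would be in $C$. So $Z$ does not contain $X$, and some edge of $T_X$ leaves $Z$. Each component has only one leader, so (3) gives
$$\sum_{p\in X\setminus C}\pi(p)\le\sum_{Z:\ \partial Z\cap T_X\ne\emptyset}y_Z\le d(T_X).$$
Summing over the pieces proves the first inequality. □

**Lemma 6.** *For every set $A$ of terminals one can find $F_A\subseteq F$ that connects all demand pairs once the nodes of $A$ are identified, and that satisfies $d(F_A)\le2\sum_{p\notin A}\pi(p)$.*

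*Proof.* In this proof, call an edge set feasible if it connects all pairs once $A$ is identified. Scan $F$ in reverse order of insertion, and delete an edge whenever feasibility is preserved. Let $F_A$ be the result.

Fix a time $t$ at which no edge is added. Let $F_t$ be the forest at that time, and let $D=F_A\setminus F_t$. The set $F_t\cup D$ is feasible. Removing any edge of $D$ makes it infeasible, because all of $F_t\cup D$ was present when that edge was scanned.

Contract the components of $F_t$, and merge those that meet $A$ into one node $z_A$. By the minimality just noted, $D$ forms a forest in the contracted graph. No inactive component disjoint from $A$ is a leaf of this forest, since its edge could be removed.

Consider a tree of this forest that has at least one edge. Suppose it contains $m$ active components disjoint from $A$. The numbers $\deg-2$ sum to $-2$ over the tree, and they are nonnegative at the inactive components disjoint from $A$. So the degrees of the $m$ active components, together with the degree of $z_A$ if it is present, sum to at most $2m$.

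The leaders of these $m$ components are outside $A$. Therefore
$$\sum_{Z\text{ active at time }t}|\partial Z\cap F_A|\le2\,\big|\{p\notin A:\ p\text{ is a leader at time }t\}\big|.$$
Integrate over $t$. By (3), the left side becomes $d(F_A)$. □

*Proof of Theorem 2.* Lemma 5 gives $P(S)\le2W(S)$.

For the other direction, let $A=\{p:d_m(p,S)<\pi(p)\}$. Let $E'$ consist of $F_A$ and an edge from each node of $A\setminus S$ to its nearest hub. By Lemma 6, $w_S(E')\le2P(S)$. For each demand pair, $E'$ either connects the two terminals or connects each of them to a hub.

Let $H$ be any forest that connects all demand pairs. Within each component of $H\cup E'$, join the hubs by Observation 1. These hub-to-hub edges and $E'$ connect all demand pairs. Since $d_l\le w_S$, their weight is at most
$$w_S(E')+2\big(d_l(H)+d_l(E')\big)\le6P(S)+2d_l(H).$$
The best choice of $H$ has $d_l(H)=\Lambda$. The algorithm of [1, 7] finds one with $d_l(H)\le2\Lambda$. □

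**Theorem 3.** *On metric networks with unit costs,* (Total-Weight, Node-Upgrade, Steiner Forest) *has an algorithm of ratio $28+\varepsilon$.*

*Proof.* Run Steps 3 and 4 with the penalties of Section 7.1. Let $S^*$ be an optimal set of $k$ candidates, and let $C$ be the set that Lemma 5 gives for $S^*$. Since $\phi(p)\le3d_m(p,S^*)$, Lemma 3 yields $P(S)\le4\theta\cdot\mathrm{OPT}$. Theorem 2 then gives a forest of weight at most $(24\theta+4)\,\mathrm{OPT}$. □

## 8. Extension to Arbitrary Upgrading Costs

**Theorem 4.** *On metric networks with arbitrary upgrading costs, the total weight problem has an algorithm of ratio $122$ for spanning trees and $724$ for Steiner forests.*

The theorem follows from an algorithm for Penalty Median.

**Lemma 7.** Penalty Median *with arbitrary costs has an algorithm of ratio $60$.*

*Proof.* Write $\rho=d_m$, and let $P^*$ be the optimum. Capping the penalties at the largest distance does not change $P$, so we may assume that they are finite.

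Given a guess $G\ge P^*$, we will find a set $S$ within the budget with $P(S)\le59G$. It then suffices to try $G=0$ and polynomially many powers of $60/59$, and to keep the best set found.

*Step 1: The linear program.* For a client $j$, let
$$g_j(u)=\sum_p\min\{\pi(p),\,(u-\rho(j,p))^+\}.$$
Let $u_j$ be the largest of the distances $\rho(j,v)$, $v\in V$, with $g_j(u_j)\le G$. An optimal set $S^*$ satisfies $g_j(\rho(j,S^*))\le P^*$ by the triangle inequality. Hence $\rho(j,S^*)\le u_j$.

Take a variable $x_v\ge0$ for each candidate $v$. Let $x(j,s)$ be the sum of these variables over the candidates within distance $s$ of $j$. Minimize
$$\sum_p\lambda_p,\qquad\text{where }\ \lambda_p=\int_0^{\pi(p)}(1-x(p,s))^+\,ds,$$
subject to $\sum_vc(v)x_v\le B$ and $x(j,u_j)\ge1$ for all clients $j$. The objective is convex and piecewise linear, so this can be written as a linear program of polynomial size. The set $S^*$ shows that its optimum is at most $G$.

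Fix an optimal $x$. Let $v_p$ be a random candidate drawn from the unit of $x$-mass nearest to $p$, and put $\xi_p=\rho(p,v_p)$. Then
$$\Pr[v_p=v]\le x_v,\qquad\xi_p\le u_p,\qquad\lambda_p=\mathbb E\min\{\pi(p),\xi_p\}.$$
Let $m_p$ be the least $s$ with $\Pr[\xi_p\le s]\ge1/2$. Then $\min\{\pi(p),m_p\}\le2\lambda_p$.

*Step 2: Clustering.* Scan the clients in nondecreasing order of $m_p$. Assign $p$ to an existing *center* within distance $2m_p$ if there is one. Otherwise make $p$ a center, assigned to itself.

If $p$ is assigned to $j$, put $e_p=\min\{\pi(p),\rho(p,j)\}$. Then $e_p\le4\lambda_p$, so $\sum_pe_p\le4G$. For a center $j$, define
$$h_j(s)=\sum_{p\text{ assigned to }j}\min\{\pi(p),s\}.$$
For $p$ assigned to $j$, the variable $\xi_j$ is stochastically dominated by $\xi_p+\rho(p,j)$. Also, $\min\{\pi(p),u_j\}\le\min\{\pi(p),(u_j-\rho(j,p))^+\}+e_p$. These two facts give
$$\sum_j\mathbb E\,h_j(\xi_j)\le\sum_p(\lambda_p+e_p)\le5G,\qquad h_j(u_j)\le G+\sum_{p\text{ assigned to }j}e_p.\tag{4}$$

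Let $\gamma_j$ be half the distance from $j$ to the nearest other center, or $\infty$ if there is none. The open balls of radius $\gamma_j$ around the centers are disjoint. By the scan order $m_j<\gamma_j$, so $\Pr[\xi_j<\gamma_j]\ge1/2$.

*Step 3: Rounding.* Repeatedly pair the two closest unpaired centers. A *group* is a pair, or the single center that may be left over. Say that center $j$ *opens* $v_j$ if $\xi_j<\gamma_j$. In each pair, couple the two random choices so that at least one center opens.

An *option* of a group is an outcome of positive probability of its choices. There are polynomially many options. The *price* of an option is the cost of the nodes it opens. Its *charge* is $\sum_jh_j(\min\{\xi_j,\gamma_j\})$, summed over the centers of the group.

The expected total price is at most $B$, because the balls are disjoint. By (4), the expected total charge is at most $5G$, and no single option has charge above $2G+4G=6G$.

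Now minimize the expected charge over all ways of giving each group a distribution on its options, subject to expected price at most $B$. This linear program has one constraint per group and one budget constraint. A basic optimal solution therefore splits at most one group, and splits it between two options. Choose the option of lower price in that group. This gives a nonempty set $S$ with $c(S)\le B$ and total charge at most $11G$.

*Step 4: Distances.* We claim that $\rho(j,S)\le5\min\{\xi_j,\gamma_j\}$ for every center $j$, in the chosen outcome. This is clear if $j$ opens.

Otherwise, let $j'$ be the center nearest to $j$. Whichever of $j$ and $j'$ was paired first was paired at distance at most $2\gamma_j$. A member $i$ of that pair opens a node within distance $\gamma_i\le\gamma_j$ of itself. So $\rho(j,S)\le2\gamma_j+2\gamma_j+\gamma_j$, as claimed.

Since $h_j(5s)\le5h_j(s)$, we conclude that
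$$P(S)\le\sum_pe_p+\sum_jh_j(\rho(j,S))\le4G+55G=59G.\qquad\square$$

*Proof of Theorem 4.* For spanning trees, use the penalties of Section 6. Inequalities (1) hold for any nonempty optimal set $S^*$, and they give $P(S^*)\le2N+M\le2\,\mathrm{OPT}$. Lemma 7 finds $S$ with $P(S)\le120\,\mathrm{OPT}$. Lemma 1 with $H=T^*$ gives $W(S)\le122\,\mathrm{OPT}$.

For Steiner forests, Theorem 2 and Lemma 7 give the ratio $6\cdot120+4=724$. □

**Corollary 1.** *Suppose that several sets of demand pairs are given on one metric network. One upgrading set must serve them all, and the objective is the sum of the weights of their forests. This problem has an algorithm of ratio $28+\varepsilon$ for unit costs and $724$ for arbitrary costs.*

*Proof.* Compute the penalties of each demand set separately, and concatenate the lists of clients. The inequalities of Lemma 5 and Theorem 2 add up over the demand sets, so the proofs of Theorems 3 and 4 apply. □

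## 9. Upgrading for the Diameter and the Bottleneck Delay

The diameter reduces directly to a known location problem.

**Proposition 1.** *On metric networks with arbitrary costs,* (Diameter, Node-Upgrade, Spanning Tree) *has an algorithm of ratio $8$.*

*Proof.* Let $(S^*,T^*)$ be optimal with diameter $D$ and $S^*\ne\emptyset$. The paths of $T^*$ show that $d_l(u,v)\le D$ for all $u,v$. Following a path up to its first hub shows that $d_m(p,S^*)\le D$ for all $p$.

Hochbaum and Shmoys [12] give a 3-approximation for minimizing $\max_pd_m(p,S)$ subject to $c(S)\le B$. Apply it, join the resulting hubs in a star, and join every other node to its nearest hub. The diameter is at most $3D+D+D+3D$. □

The bottleneck delay behaves differently.

**Theorem 5.** *Consider* (Bottleneck, Node-Upgrade, Spanning Tree) *in the Paik–Sahni model with a fixed rational $\delta<1$.*

*(i) There is an algorithm of ratio $1/\delta$, for arbitrary costs and without the triangle inequality.*

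*(ii) Unless P = NP, no constant ratio below $1/\delta$ is possible. This holds even for metric networks in which every node costs 1, and even if the budget may be exceeded by any constant factor.*

*Proof.* (i) Try each delay value $D$ occurring in the input. Give an edge $uv$ price 0 if $d(uv)\le D/\delta$, and price $\min\{c(u),c(v)\}$ if $D/\delta<d(uv)\le D/\delta^2$. Discard all other edges.

Find a spanning tree of minimum price, and upgrade a cheaper endpoint of each of its edges of the second kind. The bottleneck delay becomes at most $D/\delta$. Return the solution for the least $D$ whose price is at most $B$.

For $D=\mathrm{OPT}$, no edge of an optimal tree is discarded, and each of its edges of the second kind has both endpoints upgraded. Root that tree and charge each such edge to its child endpoint. This shows that its price is at most $B$.

(ii) Take a set cover instance with sets $Q_1,\dots,Q_a$ over the elements $1,\dots,m$, and let $\ell=\lceil\delta^{-3}\rceil$. An *arm* is a path of $\ell$ edges of length 1. We build disjoint trees $X_0,\dots,X_m$ as follows.

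- $X_0$ has a center and, for each $j$, an arm from the center to a node $v_j$.
- For $i\ge1$, $X_i$ has a center and, for each $j$ with $i\in Q_j$, an arm from the center to a node $u_{ij}$.

Join each $u_{ij}$ to $v_j$ by a *bridge* of length $1/\delta$. Let $d$ be the shortest path metric of this graph. Upgrading the nodes $v_j$ of a set cover gives bottleneck delay at most 1.

Conversely, suppose that upgrading $S$ gives a spanning tree $T$ of bottleneck delay below $1/\delta$. Let the region $Y_j$ consist of the arms ending at $v_j$ and at the nodes $u_{ij}$, without their centers. The regions are disjoint.

For each $i\ge1$, some edge $e$ of $T$ leaves $X_i$. Since $d(e)\ge1/\delta$, it has an endpoint in $S$. Since $\delta^2d(e)<1/\delta$, we have $d(e)<\ell$. A shortest path between the endpoints of $e$ uses a bridge, say at $v_j$, and it is too short to reach a center. So both endpoints lie in $Y_j$. It follows that $i\in Q_j$ and that $Y_j$ meets $S$.

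The sets $Q_j$ whose regions meet $S$ thus form a cover of size at most $|S|$. Set cover is NP-hard to approximate within any constant factor [19], which proves (ii). □

## 10. Hardness of Upgrading for the Total Weight

**Theorem 6.** *Unless P = NP, the following hold for* (Total-Weight, Node-Upgrade, Spanning Tree) *with unit costs. In (i) and (ii), $\delta$ is a fixed rational number and the ratios are constants.*

*(i) In the metric Paik–Sahni model with $\delta\le1/3$, no ratio below $1+2/e$ is possible.*

*(ii) In the Paik–Sahni model without the triangle inequality, no ratio below $1+(1/\delta-1)/e$ is possible.*

*(iii) For any polynomial time computable $f$, no ratio $f(n)$ is possible if only $d$ and $d_l$ are required to be metrics, or if only $d$ and $d_m$ are.*

*Proof.* Feige [6] proved the following for every $\zeta>0$. Given $a$ sets over $m$ elements and a number $k\le a$, it is NP-hard to decide whether $k$ sets cover all elements, or every $k$ sets miss at least $(1/e-\zeta)m$ elements.

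By replicating elements we may assume that $a\le\zeta\delta m$. Create a node for each set and each element, and put $B=k$. We root every spanning tree at a set node, so that each element has its own parent edge.

(i) Only the set nodes are candidates. Let $d=1$ between a set and its elements, and $d=3$ between a set and the other elements. Let $d=2$ between two sets or two elements. This is a metric.

If $k$ sets cover all elements, then $\mathrm{OPT}\le\delta m+2a\le\delta m(1+2\zeta)$. For any upgrading set, the parent edge of an element weighs at least $\delta$. It weighs at least $\min\{1,3\delta\}=3\delta$ if no upgraded set contains the element. So in the second case of Feige's theorem, $\mathrm{OPT}\ge\delta m(1+2/e-2\zeta)$. Let $\zeta$ tend to 0.

(ii) All nodes cost 1. Let $d=0$ between sets, $d=1$ between a set and its elements, and $d=1/\delta$ for all other pairs.

If $k$ sets cover all elements, then $\mathrm{OPT}\le\delta m$. For any upgrading set, at most $k$ elements are hubs. The parent edge of every other element weighs at least $\delta$, and at least 1 if no upgraded set contains it. So in the second case,
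$$\mathrm{OPT}\ge m\big(\delta+(1-\delta)(1/e-\zeta)\big)-k.$$
Since $k\le\zeta\delta m$, the claim follows as $\zeta$ tends to 0.

(iii) All nodes cost 1. Let $\Omega=n\lceil f(n)\rceil$, where we may assume $f\ge1$. In both constructions below, a yes-instance has $\mathrm{OPT}=n-1$ and a no-instance has $\mathrm{OPT}\ge\Omega$.

First take a graph $H$ and ask for a dominating set of size $k$. Put $B=k$, $d\equiv\Omega$ and $d_l\equiv1$. Let $d_m=1$ on the edges of $H$ and $d_m=\Omega$ elsewhere. A spanning tree without an edge of weight $\Omega$ exists exactly when the hubs dominate $H$.

Second, ask for a cover of $m$ elements by $k$ sets. Create a node for each set and each element, and put $B=m+k$. All three delays are 1 between sets. On every other pair let $d=d_m=\Omega$, so that $d$ and $d_m$ are metrics. Let $d_l=1$ between a set and its elements, and $d_l=\Omega$ on the remaining pairs. A spanning tree without an edge of weight $\Omega$ exists exactly when the hubs include all elements and a set cover. □

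A spanning tree is the Steiner forest for the set of all pairs, so these lower bounds also apply to Steiner forests.

## References

1. A. Agrawal, P. Klein and R. Ravi, *When trees collide: An approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput. **24** (1995), pp. 440–456.
2. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, *Local search heuristics for k-median and facility location problems*, SIAM J. Comput. **33** (2004), pp. 544–562.
3. C. G. Bird, *On cost allocation for a spanning tree: A game theoretic approach*, Networks **6** (1976), pp. 335–350.
4. M. Charikar, S. Guha, É. Tardos and D. B. Shmoys, *A constant-factor approximation algorithm for the k-median problem*, J. Comput. Syst. Sci. **65** (2002), pp. 129–149.
5. M. Charikar and S. Li, *A dependent LP-rounding approach for the k-median problem*, ICALP 2012.
6. U. Feige, *A threshold of ln n for approximating set cover*, J. ACM **45** (1998), pp. 634–652.
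7. M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput. **24** (1995), pp. 296–317.
8. I. L. Gørtz and V. Nagarajan, *Locating depots for capacitated vehicle routing*, arXiv:1103.0985.
9. A. Gupta and A. Kumar, *Greedy algorithms for Steiner forest*, STOC 2015; arXiv:1412.7693.
10. A. Gupta and K. Tangwongsan, *Simpler analyses of local search algorithms for facility location*, arXiv:0809.2554.
11. M. Hajiaghayi, R. Khandekar and G. Kortsarz, *Local search algorithms for the red-blue median problem*, Algorithmica **63** (2012), pp. 795–814.
12. D. S. Hochbaum and D. B. Shmoys, *A unified approach to approximation algorithms for bottleneck problems*, J. ACM **33** (1986), pp. 533–550.
13. K. Jain, M. Mahdian and A. Saberi, *A new greedy approach for facility location problems*, STOC 2002.
14. J. Könemann, S. Leonardi, G. Schäfer and S. H. M. van Zwam, *A group-strategyproof cost sharing mechanism for the Steiner forest game*, SIAM J. Comput. **37** (2008), pp. 1319–1341.
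15. S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi, S. S. Ravi, R. Sundaram and H.-C. Wirth, *Improving minimum cost spanning trees by upgrading nodes*, J. Algorithms **33** (1999), pp. 92–111.
16. S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi and S. S. Ravi, *Approximation algorithms for certain network improvement problems*, J. Comb. Optim. **2** (1998), pp. 257–288.
17. S. O. Krumke, H. Noltemeier, H.-C. Wirth, M. V. Marathe, R. Ravi, S. S. Ravi and R. Sundaram, *Improving spanning trees by upgrading nodes*, Theoret. Comput. Sci. **221** (1999), pp. 139–155.
18. A. Kumar, *Constant factor approximation algorithm for the knapsack median problem*, SODA 2012.
19. D. Moshkovitz, *The projection games conjecture and the NP-hardness of ln n-approximating set-cover*, Theory of Computing **11** (2015), pp. 221–235; with I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, STOC 2014.
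20. OpenAI, *The approximation threshold for metric k-median*, preprint, github.com/openai/math, September 2026.
21. D. Paik and S. Sahni, *Network upgrading problems*, Networks **26** (1995), pp. 45–58.
22. C. Swamy, *Improved approximation algorithms for matroid and knapsack median problems and applications*, arXiv:1310.7834.
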